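\documentclass[11pt,fleqn]{article}

\usepackage{palatino,geometry,amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\eqn}[1]{equation(\ref{#1})}
\newcommand{\thref}[1]{theorem(\ref{#1})}
\newcommand{\lemref}[1]{lemma(\ref{#1})}
\newcommand{\secref}[1]{section(\ref{#1})}

\title{A Sharp Stability Threshold for Online\\ Smoothed Q-learning with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smoothed Q-learning curbs overestimation by using an average of the next action values as its target. With function approximation, overestimation can grow without limit, and we determine how much smoothing prevents this. The setting is online learning from one trajectory, with bounded rewards and standard decreasing learning rates. The deciding quantity is $\rho=\gamma L$, where the gain $L$ compares the average with the behaviour policy and involves neither the features nor the dynamics. For rank-based exploration and monotone, homogeneous averages, the weights of a linear approximator are almost surely bounded on every finite communicating MDP if $\rho<1$, and diverge on some such MDP if $\rho>1$. For ordinary $\epsilon$-greedy Q-learning with $A$ actions the threshold is $\epsilon(1-1/A)=1-\gamma^2$. The stable half extends to bias-free ReLU networks of any depth, given normalised steps and any positive weight decay.

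For a fixed behaviour policy and $d$ linear features, the Lipschitz version of the gain gives a threshold for accuracy. Below it the algorithm converges, and if the features represent the smoothed values then a preconditioned form has cumulative squared error $O(d\log T)$. Above it, for monotone, shift-equivariant, piecewise smooth averages, every learner has error $T^{\Omega(1)}$ on some problem with two such features.
\end{abstract}

\section{Q-learning and Divergence}

Take a Markov Decision Process (MDP) with $A\geq 2$ actions per state and discount $0<\gamma<1$. In state $s_t$ an agent draws $a_t$ from a behaviour distribution $\pi_t$, and then observes a reward $r_t$ and the next state $s_{t+1}$. Barber's Smoothed Q-learning \cite{barber}, an off-policy form of Expected SARSA \cite{sutton}, learns from the error
\beq
\Delta_t=r_t+\gamma f_t\big(Q_{\theta_t}(s_{t+1},\cdot)\big)-Q_{\theta_t}(s_t,a_t),\qquad f_t(x)=\sum_a q_t(a|x)\,x_a
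\eeq
where $q_t$ is a distribution over actions. We call $f_t$ the backup. Q-learning is the case $f_t=\max$. With linear features, $Q_\theta(s,a)=\theta^\top\phi(s,a)$, the update is
\beq
\theta_{t+1}=\theta_t+\alpha_t\Delta_t\phi_t,\qquad \phi_t=\phi(s_t,a_t)
\label{eq:update}
\eeq
The purpose of the average is to reduce overestimation without losing convergence. For a table, \cite{barber} argues that any $q_t$ which becomes greedy preserves convergence, and leaves the choice open. Overestimation in a table is transient. With features it need not be \cite{thrun}: raising one value raises others, including the targets, and the weights can diverge \cite{baird,tvr96}. This is the `deadly triad' of bootstrapping, off-policy learning and function approximation \cite{sutton}. The choice of smoothing then poses a definite question. \emph{Which averages keep \eqn{eq:update} stable for all features and all dynamics?}\\

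Linear Q-learning is known to converge under moment conditions that tie the features to the behaviour \cite{melo,chen}. For off-policy evaluation there is also a criterion for reversible chains \cite{overmars}. With arbitrary features, Gordon \cite{gordon} proved that SARSA stays bounded when its policy is frozen during each episode. Meyn \cite{meyn} proved that Q-learning stays bounded under a smooth `tamed Gibbs' substitute for $\epsilon$-greedy exploration, with $\epsilon$ of order $(1-\gamma)^2$. Liu, Xie and Zhang \cite{liu} gave mean-square rates for this type of policy. These results give sufficient conditions, and the last two use the smooth dependence of the behaviour on the weights. The analysis of the discontinuous $\epsilon$-greedy rule in \cite{gopalan} takes boundedness as a hypothesis.\\

We give a criterion that can be checked on a single row of action values, together with a matching converse. The proof of stability needs no continuity of the behaviour. It therefore covers $\epsilon$-greedy Q-learning itself, up to the sharp exploration rate, which is of order $1-\gamma$. For a fixed behaviour we also locate the threshold for convergence, and show that no change of algorithm retains the fast statistical rate beyond it.\\

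Several ingredients come from earlier work. Telescoping a squared distance along the trajectory goes back to Schapire and Warmuth's analysis of TD learning \cite{schapire}. Brandfonbrener and Bruna \cite{bb} used the homogeneity of ReLU networks to study the expected dynamics of on-policy TD. The contraction argument for a fixed behaviour follows Tsitsiklis and Van Roy \cite{tvr97,tvr99}. Geometric amplification of errors underlies the offline lower bounds in \cite{wfk,amortila,jia}. Our constructions tune this amplification to the backup, so that they work right down to the threshold.

\section{Stable Smoothing}

Throughout, the data form one trajectory, $|r_t|\leq R$, and $\theta_0$ is fixed. The learning rates are deterministic, positive and nonincreasing, with
\beq
\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty,\qquad \alpha_{t+1}/\alpha_t\to1
\eeq
Every backup is an average, so that $\min_a x_a\leq f_t(x)\leq\max_a x_a$, and the $f_t$ have a common Lipschitz constant. A finite MDP is \emph{communicating} if each state can be reached from every other under some policy. We write $|\theta|$ for the Euclidean norm and $\nrm{x}_\pi^2=\sum_a\pi(a)x_a^2$. All proofs are in the appendix.\\

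The mechanism is as follows. The row of values at $s_{t+1}$ acts on the weights twice. At time $t$ it supplies the target, which can increase $|\theta|$. At time $t+1$ its entry for $a_{t+1}$ is subtracted in the error, which decreases $|\theta|$. The first effect is governed by $q$ and the second by $\pi$. By Cauchy--Schwarz,
\beq
\Big|\sum_a q(a)x_a\Big|\leq\sqrt{1+\chi^2(q\|\pi)}\,\nrm{x}_\pi,\qquad 1+\chi^2(q\|\pi)=\sum_a\frac{q(a)^2}{\pi(a)}
\label{eq:cs}
\eeq
and the second effect dominates when $\gamma^2(1+\chi^2)<1$.\\

This does not depend on linearity. Call $Q_\theta$ a \emph{network of degree $k$}, for an integer $k\geq1$, if for some $G$ and all $(s,a)$
\beq
\theta^\top\nabla Q_\theta=kQ_\theta,\quad |\nabla Q_\theta|\leq G|\theta|^{k-1},\quad |Q_\theta-Q_{\theta'}|\leq G\max(|\theta|,|\theta'|)^{k-1}|\theta-\theta'|
\label{eq:net}
\eeq
Bounded linear features have $k=1$. A bias-free ReLU network with $k$ layers and bounded inputs also qualifies, with $\nabla Q_\theta$ computed by backpropagation. With weight decay $\lambda\geq0$ we use
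\beq
\theta_{t+1}=\theta_t+\alpha_t\br{\frac{\Delta_t\nabla Q_{\theta_t}(s_t,a_t)}{(1+|\theta_t|^2)^{k-1}}-\lambda\theta_t}
\label{eq:deep}
\eeq
For linear features and $\lambda=0$ this is exactly \eqn{eq:update}.

\begin{theorem}[Stability]\label{th:stable}
Run \eqn{eq:deep} with a network of degree $k$. The behaviour and the backup may depend on the history in any way. Write $x_t=Q_{\theta_t}(s_t,\cdot)$, and suppose that there are constants $L,b\geq0$ such that, from some fixed time on,
\beq
|f_t(x_{t+1})|\leq L\nrm{x_{t+1}}_{\pi_{t+1}}+b,\qquad \rho=\gamma L<1
\label{eq:cond}
\eeq
\begin{itemize}
\item[(a)] If $\lambda=0$ then
\[
\limsup_{T\to\infty}\frac{\sum_{t<T}\alpha_t\,\E\big[Q_{\theta_t}(s_t,a_t)^2\big]}{\sum_{t<T}\alpha_t}\leq\br{\frac{R+\gamma b}{1-\rho}}^2
\]
\item[(b)] If $\lambda>0$, however small, then $\sup_t|\theta_t|<\infty$ almost surely.
\item[(c)] If $\lambda=0$, the features are linear, the MDP is finite and communicating, and the $\pi_t(a)$ are bounded below by a positive constant, then $\sup_t|\theta_t|<\infty$ almost surely.
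\end{itemize}
\end{theorem}

Parts (a) and (b) use no property of the environment other than bounded rewards. In particular they hold under partial observability, and with no mixing assumption.\\

For the converse, call a behaviour \emph{rank-based} if it sorts the current row $x$, breaking ties in a fixed way, and draws from a full-support distribution $\pi(x)$ that depends only on the resulting order. Both $\epsilon$-greedy and uniform exploration are rank-based. The \emph{gain} of a backup $f$ is
\beq
L=\sup_{x\neq0}\frac{|f(x)|}{\nrm{x}_{\pi(x)}}
\label{eq:gain}
\eeq

\begin{theorem}[Threshold]\label{th:sharp}
Fix a rank-based behaviour and a backup $f$ that is monotone and satisfies $f(cx)=cf(x)$ for $c>0$. Let $L$ be its gain. Run \eqn{eq:update} with $f_t=f$, or more generally with
\beq
|f_t(x)-f(x)|\leq b+\eta_t\nrm{x}_\infty\quad\text{for all }x
\label{eq:near}
\eeq
for a constant $b\geq 0$ and a deterministic sequence $\eta_t\to0$.
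\begin{itemize}
\item[(a)] If $\gamma L<1$, the weights are almost surely bounded for every finite communicating MDP, every feature map and every $\theta_0$.
\item[(b)] If $\gamma L>1$, there is a finite communicating MDP with deterministic transitions, constant reward and a single feature on which $\theta_t\to\infty$ almost surely from every $\theta_0>0$. When $b=0$ the reward is zero, so the feature represents the optimal values exactly.
\end{itemize}
\end{theorem}

\subsection{Fixed Behaviour}

Bounded weights need not converge. To obtain convergence we fix a behaviour $\pi(a|s)>0$ and a backup $f_s$ for each state. The values to be learned solve
\beq
Q_f(s,a)=\E\big[r+\gamma f_{s'}(Q_f(s',\cdot))\,\big|\,s,a\big]
\label{eq:bellman}
\eeq
For the next two theorems, $L$ is the Lipschitz version of the gain:
\beq
L=\sup_s\sup_{x\neq x'}\frac{|f_s(x)-f_s(x')|}{\nrm{x-x'}_{\pi(\cdot|s)}},\qquad\rho=\gamma L
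\label{eq:lip}
\eeq
In the converses, the same $\pi$ and $f$ are used at every state and $f$ is \emph{regular}. By this we mean that $f$ is monotone, satisfies $f(x+c\mathbf{1})=f(x)+c$, and is continuously differentiable on an open set of full measure. For such $f$, \eqn{eq:bellman} has a unique solution by max-norm contraction. Also $\nabla f$ is a distribution over actions, and $L^2=1+\sup_x\chi^2(\nabla f(x)\|\pi)$.

\begin{theorem}[Convergence]\label{th:conv}\mbox{}
\begin{itemize}
\item[(a)] Let $\rho<1$. Take any finite communicating MDP, with stationary state-action distribution $\mu$, and any features. Then $Q_f$ exists and is unique. Under \eqn{eq:update}, $Q_{\theta_t}$ converges almost surely to a deterministic limit $Q_\infty$, independent of $\theta_0$, and in the $L^2(\mu)$ norm
\[
\nrm{Q_\infty-Q_f}_\mu\leq\frac{1}{\sqrt{1-\rho^2}}\min_\theta\nrm{Q_\theta-Q_f}_\mu
\]
\item[(b)] Let $f$ be regular and $\rho>1$. There is a finite communicating MDP with two features that represent $Q_f$ exactly, on which $Q_{\theta_t}\to Q_f$ has probability zero for Lebesgue-almost every $\theta_0$.
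\end{itemize}
\end{theorem}

The same threshold limits every other algorithm. Suppose that a learner predicts $\hat Q_t$ from the history up to $(s_t,a_t)$, and define
\beq
\mathcal{R}_T=\sum_{t<T}\E\Big[\big(\hat Q_t-Q_f(s_t,a_t)\big)^2\Big]
\eeq
For the upper bound we replace $\alpha_t$ by a matrix, as in \cite{choi}:
\beq
\theta_{t+1}=\theta_t+\Delta_t\Lambda_t^{-1}\phi_t,\qquad \Lambda_t=\frac{100}{1-\rho}I+\frac{1-\rho}{2}\sum_{j\leq t}\phi_j\phi_j^\top,\qquad\theta_0=0
\label{eq:rls}
\eeq
For a table this is a learning rate based on visit counts.

\begin{theorem}[Rate]\label{th:rate}
Consider problems in which $\phi\in\mathbb{R}^d$, $|\phi|\leq1$ and $Q_f=Q_{\theta_*}$ solves \eqn{eq:bellman}, with the random target in that equation having conditional variance at most $\sigma^2$.
\begin{itemize}
\item[(a)] If $\rho<1$ then on any such problem, finite or not, \eqn{eq:rls} with $\hat Q_t=Q_{\theta_t}(s_t,a_t)$ has
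\[
\mathcal{R}_T\leq\frac{100|\theta_*|^2+48\sigma^2d\log(1+T)}{(1-\rho)^2}
\]
\item[(b)] Let $f$ be regular and $\rho>1$. There are $C,\nu>0$, depending only on $f,\pi,\gamma$, with the following property. For every large enough $T$ and every learner, some finite communicating problem with $d=2$ and $R,\sigma,|\theta_*|\leq C$ has $\mathcal{R}_T\geq T^\nu$. This holds even if the learner is told the transition probabilities.
\end{itemize}
\end{theorem}

Part (a) does not require the feature space to be closed under backups. It involves no mixing time and no smallest eigenvalue of the feature covariance.

\subsection{Smoothing Choices\label{sec:choices}}

Under $\epsilon$-greedy exploration, let $\be=\epsilon(1-1/A)$ be the probability of a non-greedy action.

\begin{description}
\item[Max] With $\epsilon$-greedy exploration, \eqn{eq:cs} gives $L^2\leq1/(1-\be)$, with equality at $x=(1,0,\dots,0)$. Linear Q-learning is therefore bounded on every finite communicating MDP when
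\beq
\epsilon(1-1/A)<1-\gamma^2
\eeq
and can diverge when the inequality is reversed. Boltzmann exploration at inverse temperature $\beta>0$ satisfies $0\leq\max_ax_a-\sum_a\pi(a)x_a\leq\beta^{-1}\log A$. Then \eqn{eq:cond} holds with $L=1$, so parts (a) and (b) of \thref{th:stable} apply for every $\gamma<1$.

\item[Clipped Max] This rule from \cite{barber} gives the greedy action weight $1-\delta$ and shares $\delta\leq1-1/A$ equally among the others. With $\epsilon$-greedy exploration,
\beq
L^2=1+\frac{(\delta-\be)^2}{\be(1-\be)}
\label{eq:clip}
\eeq
The upper bound is \eqn{eq:cs}. It is attained at $x=q/\pi$ if $\delta\leq\be$, and at $x=-q/\pi$ otherwise. The stable values of $\delta$ thus form an interval around $\be$. Too much smoothing can also cause divergence, with the values tending to $-\infty$.

\item[Softmax] For $q_t(a|x)\propto e^{\beta_tx_a}$, the backup is within $\beta_t^{-1}\log A$ of the max. Its partial derivatives $q_t(a|x)(1+\beta_t(x_a-f_t(x)))$ have absolute sum at most $1+2\log A$. Hence \eqn{eq:near} holds with $f=\max$ whenever $\inf_t\beta_t>0$. Under rank-based exploration, softmax has exactly the threshold of Q-learning, at any temperature.

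\item[Chi-square Max] A suggestion in \cite{barber} is that the smoothing should reflect how often actions are taken. For a fixed behaviour there is a best way to do so. Choose $1<L<1/\gamma$ and set
\beq
f_L(x)=\max_{q\in\mathcal{B}}\sum_aq(a)x_a,\qquad\mathcal{B}=\{q:1+\chi^2(q\|\pi)\leq L^2\}
\eeq
This functional is familiar from robust optimisation \cite{duchi}. It has Lipschitz constant at most $L$, and it is pointwise the largest regular backup with that property. If $\pi$ conditioned on the greedy actions lies in $\mathcal{B}$, then $f_L(x)=\max_ax_a$. Otherwise a maximiser is
\beq
q(a)\propto\pi(a)(x_a-\tau)_+
\label{eq:chiq}
\eeq
with $\tau$ chosen to make the constraint tight.

Here $Q_f$ is the optimal value among policies that lie in $\mathcal{B}$ at every state. In \thref{th:conv}(a), the policy $\hat q$ that maximises against $Q_\infty$ has value $Q^{\hat q}$ with
\beq
\nrm{Q_f-Q^{\hat q}}_\mu\leq\frac{2\rho}{(1-\rho)\sqrt{1-\rho^2}}\min_\theta\nrm{Q_\theta-Q_f}_\mu,\qquad \rho=\gamma L
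\label{eq:policy}
\eeq
The pointwise condition used for robust MDPs in \cite{tamar} would here read $\gamma q<\pi$, and lets $q$ move probability mass of order $1-\gamma$. For uniform $\pi$, the ball allows order $\sqrt{1-\gamma}$.
\end{description}

\section{Demonstration\label{sec:demo}}

The following example is worked out exactly. It uses the settings of the experiment in \cite{barber}: $\gamma=0.99$, $\epsilon=0.1$, $\alpha_t=0.1/(1+0.001t)$ and eight actions. Then $\be=0.0875$, and the max has $\rho=\gamma/\sqrt{1-\be}\approx1.0364$.\\

There are 29 states, $i=0,\dots,28$, and all rewards are zero. Action \texttt{Forward} moves from $i$ to $i+1$, and from 28 to 0. The other seven actions return to 0. The single feature is
\beq
\phi(i,\texttt{Forward})=\tfrac12(1-\be)^{-i/2}
\eeq
and is zero for the other actions. The correct weight is $\theta=0$.\\

While $\theta>0$, \texttt{Forward} is greedy, and an excursion from 0 reaches $i$ with probability $(1-\be)^i$. The growth of $\phi^2$ cancels this decay, so all states have the same influence on $\theta$. Each of the 29 pulls $\theta$ down by one unit, and each of the first 28 pushes it up by $\rho$ units. Since $28\rho>29$, the proof in \secref{sec:div} shows that Q-learning diverges almost surely from any $\theta_0>0$. So does the clipped max under any schedule with $\delta_t\to0$.\\

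In contrast, by \eqn{eq:clip}, holding $\delta$ anywhere in $[0.048,0.127]$ keeps the weights bounded, here and on every other finite communicating problem with eight actions. Keeping the max and lowering $\epsilon$ to $0.02$ has the same effect.

\section{Conclusion}

In a table, smoothing can be annealed away at no risk. With features, its safety depends on how far the smoothing distribution is from the behaviour. For the clipped max with $\epsilon$-greedy exploration the boundary is exactly $\gamma^2(1+\chi^2)=1$. For a fixed behaviour and regular backups, the corresponding Lipschitz boundary separates logarithmic from polynomial cumulative error for all learners.

We make no claim at $\rho=1$, or for replay buffers. When the behaviour depends on the weights we prove stability only. When it is fixed, the target is the smoothed value $Q_f$, which in general differs from the optimal value.

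\appendix

\section{Stability\label{sec:stab}}

We prove \thref{th:stable}. Let $\F_t$ be the history just before $a_t$ is drawn. It determines $s_t$, $\theta_t$ and $\pi_t$. Put
\beq
y_t=Q_{\theta_t}(s_t,a_t),\quad m_t=\nrm{x_t}_{\pi_t},\quad N_t=1+|\theta_t|^2,\quad D_t=|\Delta_t|+\lambda N_t^{k/2}
\eeq
and $B=R+\gamma b$. The key identity is $\E[y_t^2|\F_t]=m_t^2$. In this section the constants $C,c>0$ and the $o(1)$ terms are deterministic.\\

By \eqn{eq:net}, all values at time $t$ are at most $GN_t^{k/2}$ in size. Hence $D_t\leq CN_t^{k/2}$ and
\beq
|\theta_{t+1}-\theta_t|\leq C\alpha_tD_tN_t^{(1-k)/2}\leq C\alpha_tN_t^{1/2}
\label{eq:move}
\eeq
So each $\theta_t$ is a bounded random variable, $N_{t+1}/N_t=1+O(\alpha_t)$, and one update changes any value by at most $C\alpha_tD_t$. Since $f_t$ is Lipschitz, \eqn{eq:cond} gives, for large $t$,
\beq
|\Delta_t+y_t|\leq B+\rho m_{t+1}+C\alpha_tD_t
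\label{eq:target}
\eeq
The function $U(\theta)=(1+|\theta|^2)^k/k^2$ has gradient $\frac2k(1+|\theta|^2)^{k-1}\theta$, and its Hessian has norm at most $4(1+|\theta|^2)^{k-1}$. Write $U_t=U(\theta_t)$. Taylor's theorem, \eqn{eq:move} and $\theta^\top\nabla Q_\theta=kQ_\theta$ give
\beq
U_{t+1}-U_t\leq2\alpha_t\Delta_ty_t-\frac{2\lambda\alpha_t}{k}N_t^{k-1}|\theta_t|^2+C\alpha_t^2D_t^2
\eeq
We insert \eqn{eq:target} and use $2B|y|\leq B^2/(1-\rho)+(1-\rho)y^2$ and $2m|y|\leq m^2+y^2$. This yields
\beq
U_{t+1}-U_t\leq\alpha_t\br{\frac{B^2}{1-\rho}+\rho m_{t+1}^2-y_t^2-\frac{2\lambda}{k}N_t^{k-1}|\theta_t|^2}+C\alpha_t^2(D_t^2+y_t^2)
\label{eq:energy}
\eeq

\paragraph{Part (a).} Here $D_t=|\Delta_t|$, and \eqn{eq:target} gives $D_t\leq2(B+m_{t+1}+|y_t|)$ for large $t$. Fix $0<\eta<1-\rho$. Take expectations in \eqn{eq:energy} and sum from a large $t_0$, using $\E m_{t+1}^2=\E y_{t+1}^2$ and $\alpha_t/\alpha_{t+1}\to1$:
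\beq
\E U_T+(1-\rho-\eta)\sum_{t=t_0}^{T-1}\alpha_t\E y_t^2\leq\E U_{t_0}+\br{\frac{B^2}{1-\rho}+\eta}\sum_{t=t_0}^{T-1}\alpha_t+C\alpha_{T-1}\E m_T^2
\eeq
Since $m_T^2\leq CU_T$, the last term is at most $\E U_T$ for large $T$. Divide by $\sum_{t<T}\alpha_t$, let $T\to\infty$, and then let $\eta\to0$.

\paragraph{Parts (b) and (c).} Put $Z_t=k^{-2}\log U_t$ and $Y_t=y_t^2/N_t^k\leq G^2$. Then $Z_{t+1}-Z_t\leq(U_{t+1}-U_t)/N_t^k$ and $\E[Y_t|\F_t]=m_t^2/N_t^k$. Over a block of fixed length $n$, both $\alpha_t$ and $N_t$ change by a factor $1+o(1)$. Dividing \eqn{eq:energy} by $N_t^k$ and summing over a block therefore gives
\beq
\E[Z_{t+n}-Z_t|\F_t]\leq\alpha_t\br{G^2+\frac{Cn}{N_t}-J_t+o(1)}
\label{eq:block}
\eeq
where $C$ does not depend on $n$ and
\beq
J_t=\frac{2\lambda n}{k}\frac{|\theta_t|^2}{N_t}+(1-\rho)\sum_{j<n}\E[Y_{t+j}|\F_t]
\eeq
We claim that $J_t\geq cn|\theta_t|^2/N_t-o(1)$, with $c$ independent of $n$. In case (b) this is immediate.

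In case (c), the component of $\theta_t$ orthogonal to all features is constant and affects nothing, so we may assume that the features span the space. Let $S$ be the number of states, and take $n$ to be a multiple of $S$. From any history, any given state-action pair is visited within $S$ steps with probability at least some fixed $p_0>0$. Hence
\beq
\sum_{j<n}\E[\phi_{t+j}\phi_{t+j}^\top|\F_t]\succeq\frac{np_0}{S}\sum_{s,a}\phi(s,a)\phi(s,a)^\top\succeq cnI
\eeq
By \eqn{eq:move}, $Y_{t+j}=(\theta_t^\top\phi_{t+j})^2/N_t+o(1)$, and the claim follows.

Now choose $n$ with $cn\geq2(G^2+1)$. There is then a $K$ such that the right side of \eqn{eq:block} is nonpositive whenever $t$ is large and $N_t\geq K$. The sequence $(Z_{in})_{i\geq0}$ has increments of size $O(\alpha_{in})$. The martingale in its Doob decomposition is thus bounded in $L^2$, and converges almost surely. During any late excursion of $N_{in}$ above $K$, the rise in $Z_{in}$ is at most one increment plus the oscillation of this martingale. So $Z_{in}$, and with it $\theta_t$, is almost surely bounded.\hfill$\square$

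\section{Divergence\label{sec:div}}

We will use a standard averaging fact several times.

\begin{lemma}\label{lem:avg}
Suppose that a fixed behaviour makes $s_t$ an irreducible finite Markov chain. Let $X_t=(s_t,a_t,r_t,s_{t+1})$, and let $h$ be a bounded function with stationary mean $\bar h$. Let $w_t$ be $\F_t$-measurable, with $w_t=O(1)$ and $w_{t+1}-w_t=O(\alpha_t)$ almost surely. Then $\sum_t\alpha_tw_t(h(X_t)-\bar h)$ converges almost surely.
\end{lemma}

\noindent\emph{Proof.} Let $P$ be the transition matrix and $H(s)=\E[h(X_t)|s_t=s]$. By irreducibility, $H-\bar h=u-Pu$ for some $u$. Then
\[
h(X_t)-\bar h=\big[h(X_t)-H(s_t)+u(s_{t+1})-Pu(s_t)\big]+\big[u(s_t)-u(s_{t+1})\big]
\]
The first bracket is a bounded martingale difference, and $\sum_t\alpha_t^2w_t^2<\infty$, so its series converges. The series of the second converges by summation by parts, because $\alpha_tw_t$ tends to zero and has finite total variation.\hfill$\square$\\

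We now prove \thref{th:sharp}. A rank-based behaviour uses finitely many distributions, each with full support, so $\nrm{x}_\infty\leq C\nrm{x}_{\pi(x)}$. If $\gamma L<1$, then \eqn{eq:cond} holds for large $t$ with a slightly larger $L$. Part (a) follows from \thref{th:stable}(c).

\paragraph{A row of one sign.} For part (b), choose $x$ with $\gamma|f(x)|>\nrm{x}_{\pi(x)}$. If $f(x)>0$, replace $x$ by $\max(x,0)+w$, where $w$ is a small positive vector whose entries are strictly in the order assigned to $x$. This keeps the order, does not decrease $f$, and increases the norm by an arbitrarily small amount. If $f(x)<0$, use $\min(x,0)+w$ with $w$ small and negative. After rescaling, we have a vector $x$ and a sign $\varsigma$ such that, with $\pi=\pi(x)$ and some $\rho'$,
\beq
\varsigma x\geq0,\qquad\nrm{x}_\pi=1,\qquad\gamma\varsigma f(x)>\rho'>1
\eeq
The rest of the proof uses only these properties, and allows $x$ to have zero entries.

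\paragraph{The MDP.} Choose $n$ with $(n-1)\rho'>n$. The states are the words of length less than $n$ over the actions with $x_a\neq0$. Action $a$ appends the letter $a$ if the result is a state, and otherwise returns to the empty word. This MDP is communicating. Every reward equals $\varsigma\gamma b$. For $s=a_1\cdots a_i$ set
\beq
c(s)=\kappa\prod_{j\leq i}|x_{a_j}|,\qquad\phi(s,a)=c(s)x_a
\eeq
where $\kappa>0$ is small enough that $\alpha_0\phi^2\leq1/2$ everywhere. Taking $x\propto(1,0,\dots,0)$ gives the chain of \secref{sec:demo}.

\paragraph{Growth.} If $\theta_t>0$, every row of values is a positive multiple of $x$, so the behaviour is $\pi$. The target and the feature both have sign $\varsigma$ or are zero, so $\theta_{t+1}\geq\theta_t(1-\alpha_t\phi_t^2)>0$. The states therefore follow a fixed irreducible chain. For large $t$, \eqn{eq:near} shows that the target has size at least $\rho'\theta_tc(s_{t+1})$. Hence
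\beq
\theta_{t+1}\geq\theta_t(1+\alpha_t\xi_t),\qquad\xi_t=\rho'|\phi_t|c(s_{t+1})-\phi_t^2
\eeq
Consider one excursion from the empty word. Since $\nrm{x}_\pi=1$, each of the $n$ levels contributes $\kappa^2$ to the expected sum of $\phi_t^2$. On the first $n-1$ levels, $|\phi_t|c(s_{t+1})=\phi_t^2$. The expected sum of $\xi_t$ over an excursion is thus at least $\kappa^2((n-1)\rho'-n)>0$, so the stationary mean $\bar\xi$ is positive. Finally,
\beq
\log\theta_{t+1}-\log\theta_t\geq\alpha_t\bar\xi+\alpha_t(\xi_t-\bar\xi)-C\alpha_t^2
\eeq
By \lemref{lem:avg}, the last two terms have almost surely convergent sums. Hence $\theta_t\to\infty$.\hfill$\square$

\section{Convergence\label{sec:conv}}

\subsection{Below the threshold}

We prove \thref{th:conv}(a). Let $\mathcal{T}$ be the operator on the right of \eqn{eq:bellman}, and let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the span of the features. By Jensen's inequality, \eqn{eq:lip} and stationarity,
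\beq
\nrm{\mathcal{T}Q-\mathcal{T}Q'}_\mu^2\leq\rho^2\,\E_\mu\nrm{Q(s',\cdot)-Q'(s',\cdot)}_{\pi(\cdot|s')}^2=\rho^2\nrm{Q-Q'}_\mu^2
\label{eq:contract}
\eeq
So $\mathcal{T}$ and $\Pi\mathcal{T}$ have unique fixed points, $Q_f$ and $Q_\infty=Q_{\theta_\infty}$. By Pythagoras,
\[
\nrm{Q_\infty-Q_f}_\mu^2=\nrm{\Pi\mathcal{T}Q_\infty-\Pi\mathcal{T}Q_f}_\mu^2+\nrm{\Pi Q_f-Q_f}_\mu^2\leq\rho^2\nrm{Q_\infty-Q_f}_\mu^2+\nrm{\Pi Q_f-Q_f}_\mu^2
\]
which is the error bound.\\

As before, assume that the features span the space. Put $\Sigma(s)=\sum_a\pi(a|s)\phi(s,a)\phi(s,a)^\top$, and let $\Sigma\succ0$ be its stationary mean. Since $f_s(0)=0$, \thref{th:stable}(c) applies, and $z_t=\theta_t-\theta_\infty$ is almost surely bounded. Let $\Delta_t^\infty$ be the error evaluated at $\theta_\infty$. By the fixed point equation, $\phi_t\Delta_t^\infty$ has stationary mean zero. Also
\beq
\Delta_t=\Delta_t^\infty+u_t-\phi_t^\top z_t,\qquad u_t^2\leq\rho^2z_t^\top\Sigma(s_{t+1})z_t
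\eeq
where $u_t$ is the difference of the two discounted backups. Therefore
\beq
|z_{t+1}|^2-|z_t|^2\leq2\alpha_tz_t^\top\phi_t\Delta_t^\infty+\alpha_tz_t^\top\br{\rho\Sigma(s_{t+1})-(2-\rho)\phi_t\phi_t^\top}z_t+O(\alpha_t^2)
\eeq
Apply \lemref{lem:avg} with the entries of $z_t$ and $z_tz_t^\top$ as weights. The right side is then $-2(1-\rho)\alpha_tz_t^\top\Sigma z_t$ plus a term of an almost surely convergent series. It follows that $|z_t|^2$ converges and that $\sum_t\alpha_tz_t^\top\Sigma z_t<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero.\hfill$\square$

\subsection{The chi-square max}

We justify the claims in \secref{sec:choices}. The Lipschitz bound follows from \eqn{eq:cs}. A regular $f$ with Lipschitz constant at most $L$ has $\nabla f\in\mathcal{B}$ almost everywhere. Integrating along almost every segment parallel to $x$, and using continuity, gives $f(x)-f(0)\leq f_L(x)$.

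For every $\tau$ and $q\in\mathcal{B}$ we have $\sum_aq(a)x_a\leq\tau+L\nrm{(x-\tau)_+}_\pi$, with equality for \eqn{eq:chiq} when its constraint is tight. As $\tau$ rises from $-\infty$ to $\max_ax_a$, that distribution moves continuously from $\pi$ to $\pi$ conditioned on the greedy actions. A suitable $\tau$ therefore exists whenever the latter lies outside $\mathcal{B}$.

With backup $f_L$, \eqn{eq:bellman} is the Bellman optimality equation for policies restricted to $\mathcal{B}$. The evaluation operator $\mathcal{T}^{\hat q}$ also satisfies \eqn{eq:contract}, and $\mathcal{T}^{\hat q}Q_\infty=\mathcal{T}Q_\infty$. Hence
\[
\nrm{Q_f-Q^{\hat q}}_\mu\leq\rho\nrm{Q_f-Q_\infty}_\mu+\rho\nrm{Q_\infty-Q^{\hat q}}_\mu\leq2\rho\nrm{Q_f-Q_\infty}_\mu+\rho\nrm{Q_f-Q^{\hat q}}_\mu
\]
Together with \thref{th:conv}(a), this gives \eqn{eq:policy}.\hfill$\square$

\subsection{Above the threshold\label{sec:trees}}

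We prove \thref{th:conv}(b). The Lipschitz constant of $f$ is the essential supremum of the dual norm of its gradient. So there is a point $x^0\neq0$, near which $f$ is continuously differentiable, such that $p=\nabla f(x^0)$ has $\ell=\nrm{p/\pi}_\pi>1/\gamma$. Put $x_a=p_a/(\ell\pi(a))$. Then
\beq
\nrm{x}_\pi=1,\qquad p^\top x=\ell
\eeq

\paragraph{Two trees.} The MDP consists of two copies, labelled $+$ and $-$, of the full $A$-ary tree with levels $0,\dots,n-1$. Action $a$ moves to child $a$. From a leaf, every action moves to a uniformly random root, and the process starts at a uniformly random root. Action $a$ has reward $x^0_a-\gamma f(x^0)$ at every state. Thus $Q_f(s,\cdot)=x^0$ for all $s$.

Set $c(s)=\pm1$ at the roots, and let child $a$ of $s$ have scale $c(s)x_a$. The features are
\beq
\phi(s,a)=\br{\kappa_1x^0_a,\ \kappa_2c(s)x_a}^\top
\eeq
with $\kappa_1,\kappa_2>0$. They are linearly independent, and $\theta_*=(1/\kappa_1,0)^\top$ represents $Q_f$.

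\paragraph{Linearisation.} Write the update as $\theta\mapsto\theta+\alpha_th_t(\theta)$. There are finitely many possible maps $h_t$. Each is Lipschitz, and is continuously differentiable near $\theta_*$, where its Jacobian is
\beq
M_t=\phi_t\Big(\gamma\sum_ap_a\phi(s_{t+1},a)-\phi_t\Big)^\top
\eeq
The off-diagonal entries change sign when the trees are exchanged, so the stationary mean $\bar M$ is diagonal. On each level $\E c(s)^2=1$, and the sign of a new root is independent of the past. Hence
\beq
\beta:=\bar M_{22}=\kappa_2^2\,\frac{(n-1)\gamma\ell-n}{n}
\eeq
Choose $n$ so that $\beta>0$. Choose $\kappa_1/\kappa_2$ small enough that $|\bar M_{11}|\leq\beta/2$. Then scale both down until every $\alpha_th_t$ is $\frac12$-Lipschitz. Each update is now a bi-Lipschitz bijection of the plane.

\paragraph{Almost no initial points converge.} The data do not depend on $\theta_0$. By \lemref{lem:avg}, for almost every data sequence the tails $E_t=\sum_{j\geq t}\alpha_j(M_j-\bar M)$ exist and tend to zero. Fix such a sequence.

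Take two runs that stay in a small ball around $\theta_*$ from some time onwards. Their difference satisfies $z_{t+1}=z_t+\alpha_t(M_t+V_t)z_t$, where the matrices $V_t$ are uniformly small if the ball is small. Put $v_t=(I+E_t)z_t$. Since $E_{t+1}+\alpha_tM_t=E_t+\alpha_t\bar M$, we have
\beq
v_{t+1}=v_t+\alpha_t(\bar M+V_t')v_t
\eeq
where $V'_t-V_t\to0$ uniformly over the runs. Fix the ball, and then $t_0$, so that $V_t'$ has operator norm at most $\beta/4$ in the max norm and $I+E_t$ is invertible for all $t\geq t_0$. If $|v_{t,2}|\geq|v_{t,1}|$, then
\beq
|v_{t+1,2}|\geq\br{1+\tfrac34\beta\alpha_t}|v_{t,2}|\geq|v_{t+1,1}|
\eeq
The inequality therefore persists, and $v_t$ is unbounded unless it is zero.

For $t\geq t_0$, let $\mathcal{K}_t$ be the set of values of $\theta_t$ from which the run stays in the ball. We have shown that $(I+E_t)\mathcal{K}_t$ lies in the graph of a Lipschitz function, so $\mathcal{K}_t$ has area zero. Its preimage at time 0 also has area zero, because the updates are bi-Lipschitz. Every $\theta_0$ whose run converges to $\theta_*$ lies in one of these countably many preimages. Fubini's theorem completes the proof.\hfill$\square$

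\section{Rates}

\subsection{Upper bound}

We prove \thref{th:rate}(a). Put $g=1-\rho$, $\omega=100/g$, $\Lambda_{-1}=\omega I$ and $z_t=\theta_t-\theta_*$. In this section
\[
y_t=\phi_t^\top z_t,\qquad m_t=\nrm{Q_{z_t}(s_t,\cdot)}_{\pi(\cdot|s_t)},\qquad h_t=\phi_t^\top\Lambda_t^{-1}\phi_t\leq1/\omega,\qquad W_t=z_t^\top\Lambda_{t-1}z_t
\]
Again $\E y_t^2=\E m_t^2$. Let $\zeta_t$ be the error evaluated at $\theta_*$. Given $\F_t$ and $a_t$, it has mean zero and variance at most $\sigma^2$. We have $\Delta_t=\zeta_t+u_t-y_t$, where by \eqn{eq:lip}
\beq
|u_t|\leq\rho m_{t+1}+|z_{t+1}-z_t|,\qquad\omega|z_{t+1}-z_t|^2\leq h_t\Delta_t^2
\eeq
In particular $|z_{t+1}-z_t|\leq|\Delta_t|/2$. It follows that
\beq
\Delta_t^2\leq12(\zeta_t^2+y_t^2+m_{t+1}^2),\qquad2y_tu_t\leq\rho(y_t^2+m_{t+1}^2)+y_t^2/\omega+h_t\Delta_t^2
\eeq
Expanding $W_{t+1}$ and inserting these bounds,
\begin{align}
W_{t+1}-W_t&=\tfrac g2y_t^2+2y_t\Delta_t+h_t\Delta_t^2\nonumber\\
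&\leq2y_t\zeta_t+24h_t\zeta_t^2-\br{1+\tfrac g4}y_t^2+\br{1-\tfrac{3g}4}m_{t+1}^2
\end{align}
Take expectations and sum over $t<T$. The final $m_T^2$ is at most $|z_T|^2\leq W_T$, so
\beq
g\,\mathcal{R}_T\leq\omega|\theta_*|^2+24\sigma^2\,\E\sum_{t<T}h_t
\eeq
Lastly, $\frac g2h_t=1-\det\Lambda_{t-1}/\det\Lambda_t\leq\log(\det\Lambda_t/\det\Lambda_{t-1})$. Hence $\sum_{t<T}h_t\leq(2d/g)\log(1+T)$, which gives the result.\hfill$\square$

\subsection{Lower bound}

We prove \thref{th:rate}(b). Take $x^0$, $x$ and the two trees from \secref{sec:trees}, with a new depth and new scales. The function
\beq
F(c)=\gamma\br{f(x^0+cx)-f(x^0)}
\eeq
is $\rho$-Lipschitz, and $F'(0)=\gamma\ell>1$. Choose $\rho'>1$ and $0<c_0\leq1$ such that $F'\geq\rho'$ on $[-c_0,c_0]$. The inverse of this branch is defined on $[-c_0,c_0]$ and satisfies $|F^{-1}(u)|\leq|u|/\rho'$. With $M=\nrm{x}_\infty\geq1$, set
\beq
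n=\left\lfloor\frac{\log(c_0\sqrt T)}{\log(M\rho')}\right\rfloor,\qquad\eta=\frac{(\rho')^n}{\sqrt T}
\eeq
so that $\eta M^n\leq c_0$. Give the roots the scales $F^{-1}(\pm\eta)$, and give child $a$ of $s$ the scale $F^{-1}(c(s)x_a)$. By induction, on level $i$,
\beq
|c(s)|\leq\eta M^i,\qquad\E c(s)^2\leq\eta^2(\rho')^{-2(i+1)}
\label{eq:scales}
\eeq
In particular all the scales are well defined, and $|c(s)x_a|\leq1$.

\paragraph{Two problems.} In both, action $a$ has reward $x^0_a-\gamma f(x^0)$, and at a leaf a noise term with values $\pm2$ is added. The noise has mean $0$ in problem 0 and mean $c(s)x_a$ in problem 1. The solutions of \eqn{eq:bellman} are
\beq
Q^0(s,a)=x^0_a,\qquad Q^1(s,a)=x^0_a+c(s)x_a
\eeq
Indeed, away from the leaves the extra term in $Q^1$ equals $F$ of the child's scale. At a leaf it is supplied by the reward, and the contributions $\pm\eta$ of the two roots cancel. With $K=\nrm{x^0}_\infty+1$, the features $\phi(s,a)=(x^0_a,c(s)x_a)^\top/K$ have norm at most 1. They represent $Q^0$ and $Q^1$ with weights $(K,0)$ and $(K,K)$. The rewards and variances are bounded independently of $T$.

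\paragraph{The problems cannot be told apart.} States and actions have the same law in both. One leaf reward contributes at most $c(s)^2x_a^2/4$ to the Kullback--Leibler divergence of problem 1 from problem 0. By \eqn{eq:scales}, the divergence over $T$ steps is at most $T\eta^2(\rho')^{-2n}/4=1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$.

There are at least $T/n$ visits to a root. At each one, independently of the past, an action with $|x_a|=M$ is taken with probability at least $\min_a\pi(a)$. The two correct predictions then differ by at least $\eta/\rho$, because $F$ is $\rho$-Lipschitz. For laws at total variation distance at most $1/2$, any estimator satisfies $\E_0(\hat Q-u)^2+\E_1(\hat Q-v)^2\geq(u-v)^2/4$. The values of $\mathcal{R}_T$ in the two problems therefore sum to at least
\beq
\frac Tn\,\min_a\pi(a)\,\frac{\eta^2}{4\rho^2}=\frac{\min_a\pi(a)}{4\rho^2}\,\frac{(\rho')^{2n}}{n}
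\eeq
For any $0<\nu<\log\rho'/\log(M\rho')$, this exceeds $2T^\nu$ once $T$ is large.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{barber}
D.~Barber.
\newblock Smoothed Q-learning.
\newblock arXiv:2303.08631, 2023.

\bibitem{sutton}
R.~S. Sutton and A.~G. Barto.
\newblock {\em Reinforcement Learning: An Introduction}.
\newblock MIT Press, second edition, 2018.

\bibitem{thrun}
S.~Thrun and A.~Schwartz.
\newblock Issues in using function approximation for reinforcement learning.
\newblock In {\em Connectionist Models Summer School}, 1993.

\bibitem{baird}
L.~Baird.
\newblock Residual algorithms: reinforcement learning with function approximation.
\newblock In {\em International Conference on Machine Learning}, 1995.

\bibitem{tvr96}
J.~N. Tsitsiklis and B.~Van Roy.
\newblock Feature-based methods for large scale dynamic programming.
\newblock {\em Machine Learning}, 22, 1996.

\bibitem{melo}
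F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro.
\newblock An analysis of reinforcement learning with function approximation.
\newblock In {\em International Conference on Machine Learning}, 2008.

\bibitem{chen}
Z.~Chen, S.~Zhang, T.~T. Doan, J.-P. Clarke, and S.~T. Maguluri.
\newblock Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning.
\newblock {\em Automatica}, 146, 2022.

\bibitem{overmars}
M.~Overmars, J.~Goseling, and R.~Boucherie.
\newblock Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains.
\newblock arXiv:2510.25514, 2025.

\bibitem{gordon}
G.~J. Gordon.
\newblock Reinforcement learning with function approximation converges to a region.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~13, 2000.

\bibitem{meyn}
S.~Meyn.
\newblock The projected Bellman equation in reinforcement learning.
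\newblock {\em IEEE Transactions on Automatic Control}, 69, 2024.
\newblock See also Stability of Q-learning through design and optimism, arXiv:2307.02632.

\bibitem{liu}
X.~Liu, Z.~Xie, and S.~Zhang.
\newblock Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set.
\newblock arXiv:2501.19254, 2025.

\bibitem{gopalan}
A.~Gopalan and G.~Thoppe.
\newblock Does DQN learn?
\newblock arXiv:2205.13617.

\bibitem{schapire}
R.~E. Schapire and M.~K. Warmuth.
\newblock On the worst-case analysis of temporal-difference learning algorithms.
\newblock {\em Machine Learning}, 22, 1996.

\bibitem{bb}
D.~Brandfonbrener and J.~Bruna.
\newblock Geometric insights into the convergence of nonlinear TD learning.
\newblock In {\em International Conference on Learning Representations}, 2020.

\bibitem{tvr97}
J.~N. Tsitsiklis and B.~Van Roy.
\newblock An analysis of temporal-difference learning with function approximation.
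\newblock {\em IEEE Transactions on Automatic Control}, 42(5), 1997.

\bibitem{tvr99}
J.~N. Tsitsiklis and B.~Van Roy.
\newblock Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives.
\newblock {\em IEEE Transactions on Automatic Control}, 44(10), 1999.

\bibitem{wfk}
R.~Wang, D.~P. Foster, and S.~M. Kakade.
\newblock What are the statistical limits of offline RL with linear function approximation?
\newblock In {\em International Conference on Learning Representations}, 2021.

\bibitem{amortila}
P.~Amortila, N.~Jiang, and T.~Xie.
\newblock A variant of the Wang--Foster--Kakade lower bound for the discounted setting.
\newblock arXiv:2011.01075, 2020.

\bibitem{jia}
Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei.
\newblock Offline reinforcement learning: role of state aggregation and trajectory data.
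\newblock In {\em Conference on Learning Theory}, 2024.

\bibitem{choi}
D.~Choi and B.~Van Roy.
\newblock A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning.
\newblock {\em Discrete Event Dynamic Systems}, 16, 2006.

\bibitem{duchi}
J.~Duchi and H.~Namkoong.
\newblock Variance-based regularization with convex objectives.
\newblock {\em Journal of Machine Learning Research}, 20, 2019.

\bibitem{tamar}
A.~Tamar, S.~Mannor, and H.~Xu.
\newblock Scaling up robust MDPs using function approximation.
\newblock In {\em International Conference on Machine Learning}, 2014.

\end{thebibliography}

\end{document}
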